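\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\ind}{{\mathbf 1}}

\begin{document}
\title{An elementary proof of the central limit theorem for the Mann--Whitney statistic of $\alpha$-dependent sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dedecker and Sauli\`ere on the asymptotic normality of the Mann--Whitney statistic for two independent $\alpha$-dependent sequences, under the original assumptions. Conditionally on one sample, the statistic is an ordinary partial sum, and its characteristic function is found from a one-step recursion. There is no degenerate U-statistic to estimate, and no central limit theorem is quoted.
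\end{abstract}

\section{Introduction and main result}

Consider two strictly stationary real-valued sequences $\bX=(X_k)_{k\in\mathbb Z}$ and $\bY=(Y_\ell)_{\ell\in\mathbb Z}$, independent of each other. For samples of sizes $n$ and $m=m_n$, the Mann--Whitney statistic is
$$
U_n=\frac1{nm}\sum_{k=1}^n\sum_{\ell=1}^m \ind_{X_k<Y_\ell}\,.
$$
Its mean is $\pi=\PP(X_0<Y_0)$. Put $H_Y(x)=\PP(Y_0>x)$ and $G_X(y)=\PP(X_0<y)$. The assumptions involve the following two notions, taken from \cite{DS}.

\begin{Definition}
With ${\mathcal F}_0=\sigma(X_k,\,k\le0)$, the $\alpha$-dependence coefficients of $\bX$ are
$$
\alpha_{1,\bX}(j)=\sup_{x\in\R}\big\|\PP(X_j\le x\mid{\mathcal F}_0)-\PP(X_j\le x)\big\|_1\,,\qquad j\ge0\,.
$$
\end{Definition}

\begin{Definition}
We call $\bX$ \emph{$2$-ergodic} when $n^{-1}\sum_{r=1}^n f(X_r,X_{r+j})$ tends almost surely to $\E f(X_0,X_j)$ for every $j\ge0$ and every bounded Borel function $f:\R^2\to\R$.
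\end{Definition}

For a bounded monotone function $h$, we write
$$
v_{\bX}(h)=\mathrm{Var}(h(X_0))+2\sum_{j=1}^\infty\mathrm{Cov}(h(X_0),h(X_j))\,,
$$
and we define $v_{\bY}(h)$ likewise. The result to be proved is Theorem 1.1 of \cite{DS}.

\begin{Theorem}[Dedecker and Sauli\`ere]\label{main}
Suppose that the independent stationary sequences $\bX$ and $\bY$ are $2$-ergodic, that
$$
\sum_{j=1}^\infty\alpha_{1,\bX}(j)<\infty\,,\qquad \sum_{j=1}^\infty\alpha_{1,\bY}(j)<\infty\,,
$$
and that $n/m_n\to c\in[0,\infty)$. Then $\sqrt n\,(U_n-\pi)$ converges in distribution to ${\mathcal N}(0,V)$, where
$$
V=v_{\bX}(H_Y)+c\,v_{\bY}(G_X)\,.
$$
\end{Theorem}

The marginal laws may have atoms, and $V$ may be zero. Serfling \cite{S} had reached the same conclusion for strongly mixing sequences, under a slightly stronger rate condition.

The proof in \cite{DS}, which is the simplest one we know of under these assumptions, starts from Hoeffding's decomposition and has two parts. First, the second moment of the degenerate term is expanded as a fourfold sum. Each summand is bounded through the minimum of a coefficient of $\bX$ and a coefficient of $\bY$, and the total is controlled by the monotonicity of the coefficients and Ces\`aro's lemma. Second, the two linear terms are treated by a central limit theorem for $2$-ergodic $\alpha$-dependent sequences. That theorem is quoted without proof, with a reference to \cite{DGM}; it can be derived from the projective criterion of Dedecker and Rio \cite{DR}.

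The proof below dispenses with the first part, and replaces the quoted theorem by a direct calculation. Given $\bY$, the statistic $U_n$ is the average of a monotone function of the $X_k$. This function depends on $n$, but the calculation is the same as for a fixed function. Apart from Fubini's theorem and dominated convergence, we use only the Taylor expansion of $e^{ix}$ and L\'evy's continuity theorem.

\begin{Remark}
The devices that we combine are classical. Thorburn \cite{T} studied the Wilcoxon statistic of independent observations by conditioning on one sample and using characteristic functions. Inequality \eqref{cov} is standard for these coefficients (see \cite{DP}). The correction term in \eqref{psi} comes from Gordin's martingale approximation \cite{G}, and is used as in the perturbed test function method \cite{K}. Adding one summand at a time goes back to Lindeberg, whose method also underlies \cite{DR}. Averaging over shifts, as in Step 2, is the idea behind Eagleson's theorem \cite{E}. For Markov chains, a related link between characteristic functions and the Poisson equation is used in the converse direction in \cite{BRZ}. Central limit theorems for dependent triangular arrays are also known (see \cite{DM}), so our contribution is the short route to Theorem \ref{main}, not a new limit theorem for partial sums.
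\end{Remark}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}\label{sec:thm}

We shall apply the following proposition once to each sample. It is proved in Subsection \ref{sec:prop}.

\begin{Proposition}\label{clt}
Let $\bX$ be stationary and $2$-ergodic, with $\sum_j\alpha_{1,\bX}(j)<\infty$. Let $h,h_1,h_2,\dots$ be monotone functions from $\R$ to $[0,1]$ such that $h_n(X_0)\to h(X_0)$ almost surely. Then the series $v_{\bX}(h)$ converges absolutely, $v_{\bX}(h)\ge0$, and
$$
\frac1{\sqrt n}\sum_{k=1}^n\big(h_n(X_k)-\E h_n(X_0)\big)\longrightarrow{\mathcal N}(0,v_{\bX}(h))\quad\text{in distribution.}
$$
\end{Proposition}

Let $P$ be the law of $X_0$, and let $H_m(x)=m^{-1}\sum_{\ell=1}^m\ind_{x<Y_\ell}$. Then $U_n=n^{-1}\sum_{k=1}^nH_m(X_k)$ and $\int H_m\,dP=m^{-1}\sum_{\ell=1}^mG_X(Y_\ell)$. Hence $\sqrt n\,(U_n-\pi)=A_n+B_n$, where
\begin{equation}\label{AB}
A_n=\frac1{\sqrt n}\sum_{k=1}^n\Big(H_m(X_k)-\int H_m\,dP\Big),\qquad
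B_n=\frac{\sqrt n}{m}\sum_{\ell=1}^m\big(G_X(Y_\ell)-\pi\big).
\end{equation}

Note that $m_n\to\infty$. By the $2$-ergodicity of $\bY$, for each $x$ we have $H_m(x)\to H_Y(x)$ almost surely. By Fubini's theorem, for almost every realization of $\bY$, the monotone functions $H_m$ converge $P$-almost everywhere to $H_Y$. Since $\bX$ is independent of $\bY$, we can fix such a realization and apply Proposition \ref{clt} with $h_n=H_{m_n}$. For every real $t$, this gives
$$
\E(e^{itA_n}\mid\bY)\longrightarrow e^{-t^2v_{\bX}(H_Y)/2}\quad\text{almost surely.}
$$
As $B_n$ is a function of $\bY$, dominated convergence yields
\begin{equation}\label{factor}
\E e^{it(A_n+B_n)}=e^{-t^2v_{\bX}(H_Y)/2}\,\E e^{itB_n}+o(1)\,.
\end{equation}
Now apply Proposition \ref{clt} to $\bY$ and the fixed function $G_X$. Since $\E G_X(Y_0)=\pi$ and $n/m\to c$, we get $\E e^{itB_n}\to e^{-ct^2v_{\bY}(G_X)/2}$. The theorem follows. \qed

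\subsection{Proof of Proposition \ref{clt}}\label{sec:prop}

Write $\alpha(j)=\alpha_{1,\bX}(j)$ and $Z_k=h_n(X_k)-\E h_n(X_0)$, leaving the dependence on $n$ implicit. Then $|Z_k|\le1$. For every bounded, complex-valued, ${\mathcal F}_0$-measurable $\xi$, we have
\begin{equation}\label{cov}
|\E(\xi Z_j)|\le\|\xi\|_\infty\,\alpha(j)\,,\qquad j\ge0\,.
\end{equation}
Indeed, if $h_n=\ind_{(-\infty,x]}$, this follows from the definition of $\alpha(j)$. It extends to indicators of all half-lines by monotone limits and complements. In general $h_n=\int_0^1\ind_{\{h_n>s\}}\,ds$, and each set $\{h_n>s\}$ is a half-line, $\emptyset$ or $\R$. The same inequality holds with $h$ in place of $h_n$, so $\gamma_j=\mathrm{Cov}(h(X_0),h(X_j))$ satisfies $|\gamma_j|\le\alpha(j)$. Thus the series $v=v_{\bX}(h)=\gamma_0+2\sum_{j\ge1}\gamma_j$ converges absolutely.

Fix $t\in\R$ and put $u=t/\sqrt n$. For $k\ge0$, define
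\begin{equation}\label{psi}
M_k=e^{iu(Z_{-k}+\cdots+Z_{-1})}\,,\qquad
\psi_k=\E M_k+iu\sum_{j=0}^\infty\E(M_kZ_j)\,,
\end{equation}
with $M_0=1$. By stationarity, the characteristic function that we want is $\E M_n$. In what follows, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in $k$. We have $\psi_0=1$, and $\psi_k=\E M_k+O(|u|)$ by \eqref{cov}.

\medskip

\emph{Step 1: adding one summand.} Shifting all indices by one turns $M_{k+1}$ into $M_ke^{iuZ_0}$ and $Z_j$ into $Z_{j+1}$. Therefore
\begin{align}
\psi_{k+1}-\psi_k
&=\E\big(M_k(e^{iuZ_0}-1-iuZ_0)\big)+iu\sum_{j=1}^\infty\E\big(M_k(e^{iuZ_0}-1)Z_j\big)\notag\\
&=-\frac{u^2}2\Big(\E(M_kZ_0^2)+2\sum_{j=1}^\infty\E(M_kZ_0Z_j)\Big)+O(|u|^3)\,.\label{step}
\end{align}
The second line is Taylor's formula. The remainders in the series are summed by \eqref{cov}, applied to $\xi=M_k(e^{iuZ_0}-1-iuZ_0)$, for which $|\xi|\le u^2/2$.

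\medskip

\emph{Step 2: factoring out $M_k$.} We claim that, for each $j\ge0$,
$$
\delta_n(j):=\sup_{k\ge0}\big|\E(M_kZ_0Z_j)-\gamma_j\,\E M_k\big|\longrightarrow0\,.
$$
Let $W_r=Z_rZ_{r+j}-\gamma_j$, so that $|W_r|\le2$. Shifting all indices by $r\ge1$ turns $W_0$ into $W_r$ and changes the sum $Z_{-k}+\cdots+Z_{-1}$ by at most $2r$. Hence $|\E(M_kW_0)-\E(M_kW_r)|\le4r|u|$. Averaging over $r=1,\dots,R$ gives
$$
\delta_n(j)\le\Big\|\frac1R\sum_{r=1}^RW_r\Big\|_1+4R|u|\,.
$$
Let $n\to\infty$ with $R$ fixed. With $\bar h=h-\E h(X_0)$, dominated convergence gives
$$
\limsup_{n\to\infty}\delta_n(j)\le\Big\|\frac1R\sum_{r=1}^R\bar h(X_r)\bar h(X_{r+j})-\gamma_j\Big\|_1\,.
$$
These averages are uniformly bounded, so by $2$-ergodicity the right-hand side tends to $0$ as $R\to\infty$. This proves the claim.

\medskip

\emph{Conclusion.} By \eqref{cov}, $\delta_n(j)\le2\alpha(j)$, so $\sum_j\delta_n(j)\to0$ by dominated convergence. The expression in large parentheses in \eqref{step} is therefore $v\,\E M_k+o(1)=v\psi_k+o(1)$. In other words,
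$$
\psi_{k+1}=q_n\psi_k+o(1/n)\,,\qquad\text{where } q_n=1-\frac{t^2v}{2n}\,.
$$
Since $\psi_0=1$ and $|q_n|^k\le e^{t^2|v|/2}$ for $k\le n$, iteration gives $\psi_n=q_n^n+o(1)$. Thus $\E M_n\to e^{-t^2v/2}$ for every $t$. As $|\E M_n|\le1$, this forces $v\ge0$, and L\'evy's continuity theorem completes the proof. \qed

\begin{Remark}
Conditioning also shortens the argument if, as in \cite{DS}, the central limit theorem for a fixed monotone function is taken for granted. Let $A_n'=n^{-1/2}\sum_{k=1}^n(H_Y(X_k)-\pi)$, which is independent of $B_n$. Given $\bY$, apply \eqref{cov} to each of $H_m$ and $H_Y$, with $\xi=(H_m-H_Y)(X_0)$. This gives
$$
\E\big((A_n-A_n')^2\mid\bY\big)\le4\sup_{x\in\R}|H_m(x)-H_Y(x)|\,\sum_{j=0}^\infty\alpha_{1,\bX}(j)\,.
$$
The right-hand side tends to $0$ almost surely by the Glivenko--Cantelli theorem, whose usual proof needs only the strong law for indicators of half-lines. This single inequality then replaces Proposition 4.1 of \cite{DS} and the Ces\`aro argument.
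\end{Remark}

\section{Other related results}

Two extensions follow from the same proof.

\subsection{A second sample with long memory}

The derivation of \eqref{factor} uses neither the coefficients of $\bY$ nor the limit of $n/m_n$. It therefore proves the following statement.

\begin{Proposition}
Let $\bX$ be as in Proposition \ref{clt}, let $\bY$ be a stationary $2$-ergodic sequence independent of $\bX$, and let $m_n\to\infty$. If the variables $B_n$ of \eqref{AB} converge in distribution to a law $\mu$, then $\sqrt n\,(U_n-\pi)$ converges in distribution to ${\mathcal N}(0,v_{\bX}(H_Y))*\mu$.
\end{Proposition}

Limits of this form, with $\mu$ a stable law, appear in Proposition 3.2 of \cite{DS}.

\subsection{Kernels of bounded variation}

The next extension is anticipated, without proof, in Remark 1.1 of \cite{DS}. It covers for example the kernel $\ind_{x<y}+\frac12\ind_{x=y}$ used in the presence of ties.

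\begin{Proposition}
Let $K:\R^2\to\R$ be a bounded Borel function whose sections $K(\cdot,y)$ and $K(x,\cdot)$ have uniformly bounded total variation. Then Theorem \ref{main} holds for $U_n=(nm)^{-1}\sum_{k=1}^n\sum_{\ell=1}^mK(X_k,Y_\ell)$, with $\pi=\E K(X_0,Y_0)$, $H_Y(x)=\E K(x,Y_0)$ and $G_X(y)=\E K(X_0,y)$.
\end{Proposition}

\begin{proof}
After scaling, all sections have variation at most $1$. The same is then true of $H_Y$, $G_X$ and $H_m=m^{-1}\sum_{\ell=1}^mK(\cdot,Y_\ell)$. A function of variation at most $1$ equals, up to an additive constant, $ag_1-bg_2$, where $g_1,g_2:\R\to[0,1]$ are non-decreasing, $a,b\ge0$ and $a+b\le1$. So the bounds $|Z_k|\le1$ and \eqref{cov} hold for such functions. Monotonicity and the range $[0,1]$ were used only to obtain these two bounds, and Subsections \ref{sec:thm} and \ref{sec:prop} apply without further change.
\end{proof}

\begin{thebibliography}{99}

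\bibitem{BRZ} A. Brown, J. S. Rosenthal and Q. Zhou (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

\bibitem{DGM} J. Dedecker, S. Gou\"ezel and F. Merlev\`ede (2010). Some almost sure results for unbounded functions of intermittent maps and their associated Markov chains. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 46}, 796--821.

\bibitem{DM} J. Dedecker and F. Merlev\`ede (2002). Necessary and sufficient conditions for the conditional central limit theorem. \emph{Ann. Probab.} {\bf 30}, 1044--1081.

\bibitem{DP} J. Dedecker and C. Prieur (2005). New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields} {\bf 132}, 203--236.

\bibitem{DR} J. Dedecker and E. Rio (2000). On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 36}, 1--34.

\bibitem{DS} J. Dedecker and G. Sauli\`ere (2016). The Mann--Whitney U-statistic for $\alpha$-dependent sequences. arXiv:1611.06828.

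\bibitem{E} G. K. Eagleson (1976). Some simple conditions for limit theorems to be mixing. \emph{Theory Probab. Appl.} {\bf 21}, 637--642.

\bibitem{G} M. I. Gordin (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} {\bf 10}, 1174--1176.

\bibitem{K} H. J. Kushner (1984). \emph{Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory}. MIT Press.

\bibitem{S} R. J. Serfling (1968). The Wilcoxon two-sample statistic on strongly mixing processes. \emph{Ann. Math. Statist.} {\bf 39}, 1202--1209.

\bibitem{T} D. Thorburn (1977). A local limit theorem for the Wilcoxon rank sum. \emph{Ann. Probab.} {\bf 5}, 926--939.

\end{thebibliography}
\end{document}
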